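# Second order necessary conditions and a Morse index bound for state constrained evolution systems with an exact target

Claude

*Autonomous unpublished manuscript*

***Abstract*— We improve in two ways the second order necessary conditions of Frankowska, Marchini and Mazzola for semilinear evolution systems with pure state constraints and end point inequalities.**

**First, an infinite dimensional component of the final state may be prescribed exactly, with no finite codimensionality assumption. This component must obey a closed equation and be steerable back to the optimal trajectory from an open cone, at times arbitrarily close to the final one. The second order inequality then holds for critical directions whose control variation and prescribed component vanish near the final time. For globally Lipschitz semilinear heat equations controlled from any open set, with a bounded control set having interior points in $L^2$, the steering property holds for every target and every optimal control.**

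**Second, consider a linear family of critical directions on which the second order expression is quadratic. If the forms given by the normalized multipliers fill a set of finite dimension $D\ge1$, the multiplier can be chosen with Morse index at most $D-1$. This bound is attained for $D=2,3,5,9$.**

## I. INTRODUCTION

Let $X=Y\times Y'$ be a product of separable Banach spaces, $P$ the projection onto $Y$, and $I=[0,1]$. We study the mild solutions of

$$\dot x(t)=\mathbb Ax(t)+f(t,x(t),u(t)),\quad u(t)\in U,\quad x(0)=x_0, \tag{1}$$

where $\mathbb A$ generates a strongly continuous semigroup $S(t)$. They are subject to

$$g_i(x(1))\le0\ \ (1\le i\le k),\qquad x(t)\in K_j=\{\varphi_j\le0\}\ \ (t\in I,\ 1\le j\le m), \tag{2}$$

and to the exact target condition

$$Px(1)=\theta_1. \tag{3}$$

The problem is to

$$\text{minimize } g_0(x(1))\ \text{ over the solutions of (1)–(3).} \tag{4}$$

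The choice $Y'=\mathbb R$ covers integral costs with a fixed final state. The choice $Y=\{0\}$ deletes (3) and gives the problem of Frankowska, Marchini and Mazzola [8], [9]. Their main result, [8, Theorem 3.1], associates with each suitable critical direction a multiplier satisfying the minimum principle and a second order inequality. For finite dimensional results of this kind see [11], [12].

Equality constraints at the final time were treated to second order by Frankowska and Lü [10], without state constraints, through inverse mapping theorems. Such arguments rest on surjectivity of the linearized constraint, just as the classical first order theory rests on finite codimensionality [14], [16]. These properties fail for a heat equation with prescribed final state, whose reachable set under bounded controls is precompact. We know of no second order condition covering that situation together with control and state constraints.

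Theorem 3.1 provides one. It replaces surjectivity by a return property (R), a one-sided form of null controllability. The adjoint state acquires a term defined on $[0,1)$, which may be unbounded. Adjoint states of this kind are familiar in linear time optimal control [5], [19]. For $Y=\{0\}$ property (R) is automatic, and we recover [8, Theorem 3.1]. In Section IV we prove (R) for two classes of systems without any regularity of the optimal control or of the target.

The second issue is that the multiplier depends on the direction. Theorem 3.2 gives a single multiplier whose form has Morse index at most $\max(D-1,0)$ on a whole linear family of directions. Here $D$ is the dimension of the set of forms, assumed finite. Normality is not required. For finitely many constraints, index bounds are due to Agrachev and Sarychev [2] and Arutyunov [3], and a gain of one unit for abnormal equality constraints appears in [4]. Our bound concerns multipliers that satisfy the minimum principle under pure state constraints and an infinite dimensional target. It strengthens the conclusion of [8] even when $Y=\{0\}$.

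Three limitations should be noted. When $Y\ne\{0\}$, the directions must be switched off before the final time. The heat application does not cover control bounds that are pointwise in space. Finally, our results complement those of [10] and do not contain them.

From [8] we borrow the scheme of proving that two convex sets are disjoint and then separating them. We carry it out at times $\tau<1$, and an estimate derived from (R) prevents the multipliers from vanishing as $\tau\to1$.

## II. PRELIMINARIES

### A. Notation

$B(x,r)$ is a closed ball and $|E|$ the Lebesgue measure of $E\subset I$. The index $\operatorname{ind}Q$ of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

Throughout, $(\bar x,\bar u)$ is a local minimizer of (4) with respect to the norm of $\mathscr C(I,X)$. We put

$$\bar\theta=P\bar x,\qquad \bar f(t)=f(t,\bar x(t),\bar u(t)),\qquad \delta f(t,u)=f(t,\bar x(t),u)-\bar f(t),$$

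$$I_0=\{0\}\cup\{i\ge1:g_i(\bar x(1))=0\},\qquad \mathscr M_j=\{t:\bar x(t)\in\partial K_j\}.$$

Derivatives of $g_i$ are taken at $\bar x(1)$. We write $\nabla\varphi_j[t]$ and $\varphi_j''[t]$ for those of $\varphi_j$ at $\bar x(t)$.

### B. Assumptions

We denote by (H) the following conditions.

(i) $U$ is a nonempty closed subset of a separable Banach space $Z$. The map $f$ is measurable in $t$ and continuous in $(x,u)$.

(ii) There is $L\in L^1(I)$ such that, for a.e. $t$ and all $u\in U$, the map $f(t,\cdot,u)$ is bounded by $L(t)$ and $L(t)$-Lipschitz on $B(\bar x(t),1)$.

(iii) For a.e. $t$, the map $f(t,\cdot,\bar u(t))$ has a Gâteaux derivative $f_x[t]$ at $\bar x(t)$.

(iv) The $g_i$ are twice Fréchet differentiable and the $\varphi_j$ are of class $C^2$.

(v) $PS(t)=S_Y(t)P$ for a strongly continuous semigroup $S_Y$ with generator $\mathbb A_Y$, and $Pf(t,x,u)=f_Y(t,Px,u)$.

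Continuity of $\varphi_j''$ is also used, tacitly, in [8]. Let $\mathscr T(t,s)$ be the solution operator of $\dot y=\mathbb Ay+f_x[t]y$. By (v), $P\mathscr T=\mathscr T_YP$, where $\mathscr T_Y$ is the corresponding operator on $Y$.

We use the following standard consequence of Gronwall's lemma. Let $\hat x(t)=S(t)x_0+\int_0^tS(t-s)\hat f(s)ds$ with $\|\hat x-\bar x\|_\infty\le1/2$, and let $u$ be a control. If the supremum below is small enough, the solution $x$ of (1) exists on $I$ and

$$\|x-\hat x\|_\infty\le M\sup_{t\in I}\Big\|\int_0^tS(t-s)\big(f(s,\hat x(s),u(s))-\hat f(s)\big)ds\Big\|, \tag{5}$$

where $M$ depends only on $S$ and $L$.

*Definition 2.1:* A time $\tau\in I$ is a *return time* if there are $\tau'\in[\tau,1]$, with $\tau'<1$ if $\tau<1$, a vector $\xi\in Y$ and $r,C,\varepsilon_0>0$ such that the following holds for every $\zeta\in B(\mathscr T_Y(\tau,0)\xi,r)$.

(a) For some control $u$,

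$$\mathscr T_Y(\tau',\tau)\zeta+\int_\tau^{\tau'}\mathscr T_Y(\tau',s)P\delta f(s,u(s))\,ds=0.$$

(b) For each $\varepsilon\in(0,\varepsilon_0]$, some control $u$, equal to $\bar u$ outside $[\tau,\tau']$, steers $\dot\theta=\mathbb A_Y\theta+f_Y(t,\theta,u)$ from $\bar\theta(\tau)+\varepsilon\zeta$ at time $\tau$ to $\bar\theta(\tau')$ at time $\tau'$. Moreover,

$$\int_I\|f(t,x(t),u(t))-f(t,x(t),\bar u(t))\|dt\le C\varepsilon\quad\text{whenever }\|x-\bar x\|_\infty\le1. \tag{6}$$

Our last assumption is

**(R)** the supremum of the return times is $1$.

The time $1$ is a return time if and only if $Y=\{0\}$.

### C. Critical directions and second order variations

For $\tau\in I$, set $F_\tau(t,x)=\overline{\rm co}\,f(t,x,U)$ if $t\le\tau$, and $F_\tau(t,x)=\{f(t,x,\bar u(t))\}$ if $t>\tau$.

*Definition 2.2:* Let $y(t)=\int_0^tS(t-s)\pi(s)ds$ with $\pi\in L^1(I,X)$. Suppose that $Py(\tau)=0$ and that, for some $\ell\in L^1(I)$ and $h_0>0$,

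$$\operatorname{dist}\big(\bar f(t)+h\pi(t),F_\tau(t,\bar x(t)+hy(t))\big)\le\ell(t)h^2\quad\text{a.e., for }0<h\le h_0. \tag{7}$$

Then $\mathscr B_\tau(y)$ is the set of $\beta\in L^1(I,X)$ such that, for a.e. $t$ and every $z\in X$,

$$\operatorname{dist}\Big(\bar f(t)+h\pi(t)+h^2\big(f_x[t]z+\beta(t)\big),\,F_\tau(t,\bar x(t)+hy(t)+h^2z)\Big)=o(h^2). \tag{8}$$

For other $y$ we put $\mathscr B_\tau(y)=\emptyset$. The union of the $\mathscr B_\tau(y)$ over all return times is denoted by $\mathscr B(y)$.

The set $\mathscr B_\tau(y)$ is convex. For $c\ge0$ and any control $u$,

$$\mathscr B_\tau(y)+c\,\mathbf 1_{[0,\tau]}\delta f(\cdot,u(\cdot))\subset\mathscr B_\tau(y). \tag{9}$$

To see this, combine an almost nearest point in (8), with weight $1-ch^2$, and $f(t,\bar x+hy+h^2z,u(t))$, with weight $ch^2$.

For $t>\tau$, (7) gives $\pi=f_x[t]y$. Hence $Py=0$ and $P\pi=0$ there, and (8) with $z=0$ gives $P\beta=0$ on $(\tau,1]$. It also follows that $\mathscr B_\tau(y)$ increases with $\tau$.

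*Definition 2.3:* A pair $(y,e)$, with $e\in\mathscr C(I,\mathbb R^m)$, is *critical* if $\mathscr B(y)\ne\emptyset$, $\langle\nabla g_i,y(1)\rangle\le0$ for $i\in I_0$, and, for each $j$,

$$\varphi_j(\bar x(t))+h\langle\nabla\varphi_j[t],y(t)\rangle\le h^2e_j(t)+o(h^2) \tag{10}$$

as $h\to0^+$, uniformly on a neighbourhood of $\mathscr M_j$. We set $I_g=\{i\in I_0:\langle\nabla g_i,y(1)\rangle=0\}$.

The function $e$ accounts for Kawasaki's envelope effect [13]. Under hypothesis (9) of [8] one may take $e=0$.

## III. THE MAIN RESULTS

Assume (H). Fix a critical pair $(y,e)$ and a return time $\tau$ with $\mathscr B_\tau(y)\neq\emptyset$. For $\beta\in L^1(I,X)$ put $z_\beta(t)=\int_0^t\mathscr T(t,s)\beta(s)ds$ and

$$\hat g_i(\beta)=\langle\nabla g_i,z_\beta(1)\rangle+\tfrac12\langle g_i''y(1),y(1)\rangle,$$

$$\hat\varphi_j(\beta)(t)=\langle\nabla\varphi_j[t],z_\beta(t)\rangle+\tfrac12\langle\varphi_j''[t]y(t),y(t)\rangle+e_j(t).$$

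In $\mathbb R^{I_g}\times\prod_j\mathscr C(\mathscr M_j)\times Y$ consider the convex set

$$\mathscr A=\{(\hat g(\beta),\hat\varphi(\beta),Pz_\beta(\tau)):\beta\in\mathscr B_\tau(y)\}.$$

For $C_1>0$, let $\mathscr O$ be the open convex cone of triples $(a,b,\theta)$ such that, for some $s>0$,

$$a_i<-C_1s\ \ (i\in I_g),\qquad b_j<-C_1s\ \text{ on }\mathscr M_j,\qquad\|\theta-s\mathscr T_Y(\tau,0)\xi\|<sr.$$

*Proposition 3.1:* If $C_1$ is large enough, then $\mathscr A\cap\mathscr O=\emptyset$.

*Proof:* Suppose that $\beta$ and $s$ give a common point. By Proposition 5.1 there are solutions

$$x_h=\bar x+hy+h^2z_\beta+o(h^2)$$

of (1) whose controls equal $\bar u$ on $(\tau,1]$. Since $Py(\tau)=0$, for small $h$ we have $Px_h(\tau)=\bar\theta(\tau)+sh^2\zeta_h$ with $\zeta_h\in B(\mathscr T_Y(\tau,0)\xi,r)$.

On $(\tau,1]$, replace the control by the one given by (b) with $\varepsilon=sh^2$. By (5) and (6), the new trajectory satisfies $\|\tilde x_h-x_h\|_\infty\le C'sh^2$, with $C'$ independent of $\beta$, $s$ and $h$. By (v) and uniqueness, $P\tilde x_h=\bar\theta$ on $[\tau',1]$. Thus (3) holds exactly.

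Take $C_1$ larger than $C'\|\nabla g_i\|$ and $C'\max_t\|\nabla\varphi_j[t]\|$ for all $i,j$. Taylor's formula and (10) give

$$\varphi_j(\tilde x_h(t))\le h^2\big(\hat\varphi_j(\beta)(t)+C_1s\big)+o(h^2)<0$$

on a fixed open neighbourhood of $\mathscr M_j$, for small $h$. Outside this neighbourhood, $\bar x$ stays in a compact subset of the interior of $K_j$. So $\tilde x_h(I)\subset K_j$.

In the same way, $g_i(\tilde x_h(1))<g_i(\bar x(1))$ for $i\in I_g$. For $i\in I_0\setminus I_g$ this inequality follows from the first order term, and inactive constraints remain inactive. Hence $\tilde x_h$ is admissible and has a smaller cost than $\bar x$, a contradiction. ∎

We now introduce the dual objects. Consider triples $\mu=(\lambda,\psi,q)$, where $\lambda\in\mathbb R_+^{I_0}$, each $\psi_j$ is a finite positive measure on $\mathscr M_j$, and $q:[0,1)\to Y^*$ satisfies

$$q(s)=\mathscr T_Y(t,s)^*q(t)\qquad(s\le t).$$

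Put $|\lambda|=\sum\lambda_i$, $|\psi|=\sum\psi_j(I)$ and $p=p_0+P^*q$, where

$$p_0(t)=\mathscr T(1,t)^*\sum_i\lambda_i\nabla g_i+\sum_j\int_{(t,1]}\mathscr T(s,t)^*\nabla\varphi_j[s]\,d\psi_j(s)$$

in the weak-star sense. We call $\mu$ a *multiplier* if

$$\langle p(t),\bar f(t)\rangle=\min_{u\in U}\langle p(t),f(t,\bar x(t),u)\rangle\quad\text{for a.e. }t. \tag{11}$$

If $q$ is defined and (11) holds only on $[0,\tau]$, we speak of a *multiplier on $[0,\tau]$*.

If $P\beta=0$ after a time $\sigma$ at which $q$ is defined, Fubini's theorem gives

$$\int_I\langle p,\beta\rangle dt=\sum_i\lambda_i\langle\nabla g_i,z_\beta(1)\rangle+\sum_j\int_I\langle\nabla\varphi_j[t],z_\beta(t)\rangle d\psi_j+\langle q(\sigma),Pz_\beta(\sigma)\rangle. \tag{12}$$

Here $\langle q,P\beta\rangle$ is understood to be zero after $\sigma$, and all terms in $q$ are absent when $Y=\{0\}$. The second order expression is

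$$\begin{aligned}\mathcal Q(\mu;y,e,\beta)={}&\frac12\sum_i\lambda_i\langle g_i''y(1),y(1)\rangle+\int_I\langle p,\beta\rangle dt\\&+\sum_j\int_I\Big(\frac12\langle\varphi_j''[t]y(t),y(t)\rangle+e_j(t)\Big)d\psi_j(t).\end{aligned}$$

*Proposition 3.2:* There is a multiplier on $[0,\tau]$ such that $(\lambda,\psi,q(0))\ne0$, $\lambda_i=0$ for $i\notin I_g$, and $\mathcal Q(\mu;y,e,\beta)\ge0$ for all $\beta\in\mathscr B_\tau(y)$.

*Proof:* By Proposition 3.1, some nonzero functional $(\lambda,\psi,q_\tau)$ is nonnegative on $\mathscr A$ and nonpositive on the cone $\mathscr O$. The second property gives $\lambda\ge0$ and $\psi\ge0$. Set $\lambda_i=0$ for $i\notin I_g$ and $q(t)=\mathscr T_Y(\tau,t)^*q_\tau$.

If $\lambda$ and $\psi$ vanish, then $q_\tau\ne0$, and nonpositivity on $\mathscr O$ gives $\langle q(0),\xi\rangle+r\|q_\tau\|\le0$. Hence $q(0)\ne0$.

By (12), nonnegativity on $\mathscr A$ is the asserted inequality. Using (9) and letting $c\to\infty$, we obtain $\int_0^\tau\langle p,\delta f(t,u(t))\rangle dt\ge0$ for every control $u$. Take $u$ equal to a point of a countable dense subset of $U$ on an arbitrary measurable set, and to $\bar u$ elsewhere. Continuity in $u$ then yields (11) on $[0,\tau]$. ∎

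The next estimate permits the passage to the limit $\tau\to1$.

*Lemma 3.1:* Let $\sigma$ be a return time, with data $\sigma',\xi_\sigma,r_\sigma$. There is $C_\sigma\geq0$ such that every multiplier on $[0,\sigma']$ satisfies

$$r_\sigma\|q(\sigma)\|\le C_\sigma(|\lambda|+|\psi|)-\langle q(0),\xi_\sigma\rangle. \tag{13}$$

*Proof:* For $\zeta\in B(\mathscr T_Y(\sigma,0)\xi_\sigma,r_\sigma)$, take $u$ as in (a). By (11),

$$0\le\int_\sigma^{\sigma'}\langle p,\delta f(t,u)\rangle dt=\int_\sigma^{\sigma'}\langle p_0,\delta f(t,u)\rangle dt-\langle q(\sigma),\zeta\rangle.$$

Since $\|\delta f\|\le2L$, the last integral is at most $C_\sigma(|\lambda|+|\psi|)$. Take the supremum over $\zeta$. ∎

*Theorem 3.1:* Assume (H) and (R). For every critical pair $(y,e)$ there is a multiplier $\mu=(\lambda,\psi,q)$, with $(\lambda,\psi,q(0))\ne0$ and $\lambda_i=0$ for $i\notin I_g$, such that

$$\mathcal Q(\mu;y,e,\beta)\ge0\qquad\text{for all }\beta\in\mathscr B(y). \tag{14}$$

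*Proof:* If $Y=\{0\}$, apply Proposition 3.2 with $\tau=1$. Otherwise fix a return time $\sigma_0$, once and for all, and define

$$\mathcal N(\mu)=(C_{\sigma_0}+1)(|\lambda|+|\psi|)-\langle q(0),\xi_{\sigma_0}\rangle.$$

This is the restriction of a weak-star continuous linear functional. By (13), multipliers on $[0,\sigma_0']$ satisfy

$$\mathcal N(\mu)\ge|\lambda|+|\psi|+r_{\sigma_0}\|q(\sigma_0)\|. \tag{15}$$

Choose return times $\tau_n\uparrow1$ with $\tau_n\ge\sigma_0'$ and $\mathscr B_{\tau_n}(y)\ne\emptyset$. Let $\mu_n=(\lambda^n,\psi^n,q_n)$ be given by Proposition 3.2. By (15) we may normalize it so that $\mathcal N(\mu_n)=1$. Then $\lambda^n$, $\psi^n$ and $q_n(0)$ are bounded. By (13), for each return time $\sigma$, the vectors $q_n(\sigma)$ with $\tau_n\ge\sigma'$ are bounded too.

The spaces $Y$ and $\mathscr C(\mathscr M_j)$ are separable. Along a diagonal subsequence, therefore, $\lambda^n$, $\psi^n$ and each $q_n(\tau_l)$ converge weakly-star. Consequently $q_n(t)$ converges weakly-star for every $t<1$. The limit $\mu$ satisfies $\mathcal N(\mu)=1$, so $(\lambda,\psi,q(0))\ne0$.

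The right side of (12) is continuous for this convergence. Taking $\beta=\mathbf 1_{[0,\sigma]}\delta f(\cdot,u)$ with $\sigma<1$, we obtain (11) as in Proposition 3.2. Each $\beta\in\mathscr B(y)$ belongs to $\mathscr B_{\tau_n}(y)$ for large $n$, so (14) also passes to the limit. ∎

To recover [8, Theorem 3.1], take $Y=\{0\}$, $e=0$ and $\pi=f_x[t]y+f_u[t]v$. Condition (7) is then the one imposed in [8]. Suppose that $\operatorname{dist}(\bar u+hv+h^2w,U)=o(h^2)$ a.e. By Taylor's formula,

$$\beta=f_u[t]w+\tfrac12f''[t](y,v)^2$$

satisfies (8), and it is integrable under the assumptions of [8]. For these $\beta$, (14) is inequality (25) of [8]. Hypotheses (13) and (18) of that paper are not needed.

We turn to the dependence of $\mu$ on the direction. Let $\Lambda$ be the convex set of multipliers with $\mathcal N(\mu)=1$, where $\mathcal N=|\lambda|+|\psi|$ if $Y=\{0\}$. By (13) and (15), $\mathcal N$ is positive on nonzero multipliers. In particular the opposite of a nonzero multiplier is never a multiplier, so (14) cannot be met by a mere change of sign.

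A *quadratic family* consists of a vector space $V$, a linear map $v\mapsto y_v$ and quadratic maps $v\mapsto e_v$, $v\mapsto\beta_v$, with the following property. For each $v$, at least one choice of $y=\pm y_v$ makes $(y,e_v)$ critical with $\beta_v\in\mathscr B(y)$. Each $\mu\in\Lambda$ then defines a quadratic form on $V$,

$$\mathcal Q_\mu(v)=\mathcal Q(\mu;y_v,e_v,\beta_v).$$

*Theorem 3.2:* Assume (H) and (R). Given a quadratic family, suppose that $\{\mathcal Q_\mu:\mu\in\Lambda\}$ has finite affine dimension $D$. Then for every $v_0\in V$ there is $\mu\in\Lambda$ such that

$$\mathcal Q_\mu(v_0)\ge0\qquad\text{and}\qquad\operatorname{ind}\mathcal Q_\mu\le\max(D-1,0).$$

In particular, if $D\le1$, a single multiplier satisfies $\mathcal Q_\mu\ge0$ on all of $V$.

*Proof:* The diagonal argument above applies to any sequence in $\Lambda$. By (12), the corresponding forms converge pointwise along a subsequence to some $\mathcal Q_\mu$ with $\mu\in\Lambda$. The set of forms is therefore compact and convex. Theorem 3.1 gives $\max_{\mu\in\Lambda}\mathcal Q_\mu(v)\ge0$ for every $v$. The conclusion follows from Proposition 5.2. ∎

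## IV. APPLICATIONS: EVOLUTION EQUATIONS WITH A PRESCRIBED FINAL STATE

We verify (R) for two classes of systems. Assume (H), and suppose that $U$ contains a ball $B(u_0,2\rho)$ of $Z$. Convexity of $U$ is not required.

Both proofs start from the same construction. Fix $\tau_0<1$. By separability there are a vector $b$, in any prescribed dense subset of $Z$, and a set $E\subset(\tau_0,1)$ of positive measure on which $L$ is bounded and $\|\bar u-u_0-b\|\le\rho$. Thus

$$B(\bar u(t)-b,\rho)\subset U\qquad(t\in E). \tag{16}$$

Let $\tau'\in(\tau_0,1)$ be a density point of $E$. For small $T>0$ put $\tau=\tau'-T$ and $c=|E\cap[\tau,\tau']|>0$. For $0<\varepsilon\le1$, choose $E_\varepsilon\subset E\cap[\tau,\tau']$ of measure $\varepsilon c$, and set

$$\kappa=\varepsilon^{-1}\mathbf 1_{E_\varepsilon},\qquad\chi(t)=\int_t^{\tau'}\kappa\,ds.$$

Then $0\le\chi\le\chi(\tau)=c\le T$. Any control equal to $\bar u$ outside $E_\varepsilon$ satisfies (6).

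If $\mathscr T_Y(\tau,0)$ has dense range, every ball of $Y$ contains a ball centred in that range. It is then enough to establish (a) and (b) for $\zeta\in B(cb,r)$, for some $T,r>0$.

*Proposition 4.1:* Let $Z=Y$ and $f_Y(t,\theta,u)=\Phi(t,\theta)+u$. Assume (H), that $U$ has nonempty interior, and that $\mathscr T_Y(t,0)$ has dense range for all $t<1$. Then (R) holds.

*Proof:* We use a nonlinear form of Fattorini's device of spreading a correction over a measurable set [5]. Solve on $[\tau,\tau']$

$$\dot\eta=\mathbb A_Y\eta+\frac{\Phi(t,\bar\theta+\varepsilon\chi\eta)-\Phi(t,\bar\theta)}{\varepsilon\chi},\qquad\eta(\tau)=\zeta/c,$$

with the quotient set to zero where $\chi=0$. On $\{T\|\eta\|\le1\}$ the quotient is $L(t)$-Lipschitz in $\eta$, and it vanishes at $\eta=0$. Choosing first $T$ and then $r$ small, we obtain $\|\eta(t)-b\|\le\rho$ on $[\tau,\tau']$, uniformly in $\varepsilon$ and $\zeta$.

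By (16), $u=\bar u-\mathbf 1_{E_\varepsilon}\eta$ is a control. The function $\bar\theta+\varepsilon\chi\eta$ is the corresponding mild solution and has the end values required in (b). For (a), take $\varepsilon=1$ and replace the quotient by $\Phi_\theta(t,\bar\theta)\eta$. ∎

Now let $\Omega\subset\mathbb R^N$ be a bounded connected smooth domain, and let $\omega\subset\Omega$ be open and nonempty. Take $Y=L^2(\Omega)$ and $Z=L^2(\omega)$, with the equation

$$\partial_t\theta=\Delta\theta+\Phi(\theta)+\mathbf 1_\omega u,\qquad\theta|_{\partial\Omega}=0, \tag{17}$$

where $\Phi\in C^1(\mathbb R)$ and $|\Phi'|\le K_0$.

*Proposition 4.2:* If (H) holds and $U$ has nonempty interior in $L^2(\omega)$, then (17) satisfies (R).

We write $\|\cdot\|_A$ for the norm of $L^2(A)$. Fix a nonempty open set $\omega'\Subset\omega$ and put $d=\operatorname{dist}(\omega',\mathbb R^N\setminus\omega)$. We need three known facts about the Dirichlet solutions of

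$$-\partial_tq=\Delta q+a(t,\mathbf x)q,\qquad q(\tau')\in L^2(\Omega),\qquad\|a\|_\infty\le K_0. \tag{18}$$

First, by [6, Proposition 3.2], there is $K=K(\Omega,\omega',K_0)>0$ such that

$$\|q(s)\|_\Omega\le e^{K/(\tau'-s)}\int_s^{\tau'}\|q\|_{\omega'}dt\qquad(0\le s<\tau'). \tag{19}$$

Second, the comparison principle gives $|q(t)|\le e^{K_0}e^{(s-t)\Delta}|q(s)|$ for $t<s$. Combined with the Davies–Gaffney estimate $\|\mathbf 1_{\omega'}e^{\sigma\Delta}\mathbf 1_{\Omega\setminus\omega}\|\le e^{-d^2/(4\sigma)}$, this yields

$$\|q(t)\|_{\omega'}\le e^{K_0}\Big(\|q(s)\|_\omega+e^{-d^2/(4(s-t))}\|q(s)\|_\Omega\Big). \tag{20}$$

Third, $q(0)=0$ implies $q=0$, by backward uniqueness [15]. Hence $\mathscr T_Y(t,0)$ has dense range.

Observability from measurable sets is known, see [17] and, for bounded space-time potentials, [18]. We need a version whose constant is independent of both $T$ and $\varepsilon$.

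*Lemma 4.1:* For all small $T$ and all $\varepsilon\in(0,1]$, the set $E_\varepsilon$ can be chosen so that every solution of (18) satisfies

$$\|q\|_*:=\int_\tau^{\tau'}\|q\|_{\omega'}dt\le8e^{K_0}\int_\tau^{\tau'}\kappa\|q\|_\omega dt. \tag{21}$$

*Proof:* Let $\gamma=\min\{1/2,d^2/(32K)\}$, $t_n=\tau'-T(1-\gamma)^n$ and $J_n=[t_n,t_{n+1})$. Since $\tau'$ is a density point, for small $T$ we have $|J_n\cap E|\ge|J_n|/2$ for every $n\ge0$. Choose $E_\varepsilon$ with $|E_\varepsilon\cap J_n|=\varepsilon|E\cap J_n|$. Then $\int_{J_n}\kappa\ge|J_n|/2$.

For $t\in J_n$ and $s\in J_{n+1}$ we have $s-t\le8\gamma(\tau'-s)$. The Gaussian factor in (20) therefore cancels the exponential in (19), and

$$\|q(t)\|_{\omega'}\le e^{K_0}\big(\|q(s)\|_\omega+\|q\|_*\big).$$

Average over $s\in J_{n+1}$ with weight $\kappa$, integrate over $t\in J_n$, and sum over $n$. Since $|J_n|\le2|J_{n+1}|$, this gives

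$$\|q\|_*\le4e^{K_0}\int_\tau^{\tau'}\kappa\|q\|_\omega dt+Te^{K_0}\|q\|_*.$$

The last term is absorbed when $Te^{K_0}\le1/2$. ∎

*Proof of Proposition 4.2:* Take $b\in C_c^\infty(\omega)$, and choose $\omega'$ containing its support. With $C_b=\|\Delta b\|_\omega+K_0\|b\|_\omega$, solutions of (18) satisfy

$$\Big|\frac d{dt}\langle q,b\rangle\Big|\le C_b\|q\|_{\omega'}. \tag{22}$$

Integrate the derivative of $\chi\langle q,b\rangle$ over $[\tau,\tau']$ and use (19). For $\zeta\in B(cb,r)$ we get

$$\Big|\int_\tau^{\tau'}\kappa\langle q,b\rangle dt-\langle q(\tau),\zeta\rangle\Big|\le\big(TC_b+re^{K/T}\big)\|q\|_*\le\rho\int_\tau^{\tau'}\kappa\|q\|_\omega dt.$$

The last inequality follows from (21) once $T$, and then $r$, are small enough. These choices do not depend on $a$ or $\varepsilon$.

By the Hahn–Banach theorem in $L^1(\kappa\,dt;L^2(\omega))$, there is a measurable $w$ with $\|w(t)\|_\omega\le\rho$ such that

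$$\langle q(\tau),\zeta\rangle+\int_\tau^{\tau'}\kappa\langle q,w-b\rangle dt=0$$

for all solutions of (18) with the given potential $a$. By duality, the Dirichlet solution of

$$\partial_t\eta=\Delta\eta+a\eta+\kappa\mathbf 1_\omega(w-b),\qquad\eta(\tau)=\zeta \tag{23}$$

vanishes at $\tau'$. By (16), $u=\bar u+\mathbf 1_{E_\varepsilon}(w-b)$ is a control. Taking $\varepsilon=1$ and $a=\Phi'(\bar\theta)$ proves (a).

For (b) we use the usual fixed point argument, as in [6]. Fix $\varepsilon$ and $\zeta$. By the Aubin–Lions lemma, the solutions of (23) with $\|a\|_\infty\le K_0$ and $\|w(t)\|_\omega\le\rho$ lie in a compact convex subset of $L^2((\tau,\tau')\times\Omega)$. To each $\tilde\eta$ in this set, assign all those solutions that vanish at $\tau'$ and have the potential

$$a=\int_0^1\Phi'(\bar\theta+s\varepsilon\tilde\eta)\,ds.$$

This map has nonempty convex values. Its graph is closed: along a subsequence, the potentials converge boundedly a.e., the functions $w$ converge weakly, and the solutions converge weakly in $L^2(H_0^1)\cap H^1(H^{-1})$.

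Kakutani's theorem gives a fixed point $\eta$. Then $\bar\theta+\varepsilon\eta$ solves (17) with the control $u$ above, and (b) follows. ∎

*Example 4.1 (A heat equation with an energy constraint):* Let $N\le3$, let $\Phi\in C^2$ have bounded first and second derivatives, and let $U$ be the unit ball of $L^2(\omega)$. Given $\nu\ge0$, $R>0$ and $\theta_d\in L^2(I\times\Omega)$, minimize

$$\frac12\int_I\big(\|\theta-\theta_d\|_\Omega^2+\nu\|u\|_\omega^2\big)dt$$

subject to (17), $\theta(0)=\theta_0$, $\theta(1)=\theta_1$ and $\frac12(\|\theta(t)\|^2_\Omega-R^2)\le0$. With the running cost as a component in $Y'=\mathbb R$, conditions (H) and (R) hold at any local minimizer.

For $v\in L^\infty(I,L^2(\omega))$, let $y$ be the Dirichlet solution of

$$\partial_ty=\Delta y+\Phi'(\bar\theta)y+\mathbf 1_\omega v,\qquad y(0)=0.$$

Suppose that $v$ and $y$ vanish near $t=1$ and that, for some $\delta>0$,

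$$\langle\bar u,v\rangle\le0\ \text{ where }\|\bar u\|_\omega>1-\delta,\qquad\langle\bar\theta,y\rangle\le0\ \text{ where }\|\bar\theta\|_\Omega>R-\delta. \tag{24}$$

Suppose also that $\int_I(\langle\bar\theta-\theta_d,y\rangle+\nu\langle\bar u,v\rangle)dt\le0$.

We have $y\in\mathscr C(I,H_0^1)\subset\mathscr C(I,L^4)$, and $\operatorname{dist}(\bar u+hv,U)=O(h^2)$ uniformly in $t$. Hence (7) holds. Let $w=-\frac12\|v\|_\omega^2\bar u$ where $\|\bar u\|_\omega=1$, and $w=0$ elsewhere. Then $\operatorname{dist}(\bar u+hv+h^2w,U)=o(h^2)$, and dominated convergence in $\Omega$ gives (8) for

$$\beta=\Big(\mathbf 1_\omega w+\tfrac12\Phi''(\bar\theta)y^2,\ \ \nu\langle\bar u,w\rangle+\tfrac12\|y\|_\Omega^2+\tfrac\nu2\|v\|_\omega^2\Big).$$

Apply Theorem 3.1 with $e=0$, and write $p$ for the $Y$-component of the adjoint state. We obtain $(\lambda_0,\psi,p)\ne0$ such that, on $[0,1)$,

$$-dp=\big(\Delta p+\Phi'(\bar\theta)p+\lambda_0(\bar\theta-\theta_d)\big)dt+\bar\theta\,d\psi,\qquad p|_\omega+(\lambda_0\nu+\alpha)\bar u=0.$$

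Here $\alpha(t)\ge0$, and $\alpha(t)=0$ where $\|\bar u(t)\|_\omega<1$. The second order condition reads

$$\int_I\Big(\lambda_0\|y\|_\Omega^2+(\lambda_0\nu+\alpha)\|v\|_\omega^2+\langle p,\Phi''(\bar\theta)y^2\rangle\Big)dt+\int_I\|y\|_\Omega^2d\psi\ge0. \tag{25}$$

As in finite dimension, these conditions can degenerate when $\theta_0$ or $\theta_1$ lies on the boundary of the state constraint.

Now let $V$ be the space of those $v$ for which $v$ and $y$ vanish near $1$ and (24) holds with equalities for some $\delta$. One of $\pm v$ satisfies the condition on the cost, so we have a quadratic family. We claim:

*If the state constraint is active at only $n_0<\infty$ instants, there is a nonzero multiplier for which the form in (25) has index at most $n_0$ on $V$.*

It suffices to show that the solutions $q$ of the homogeneous adjoint equation on $[0,1)$ with $q(t)|_\omega\in\mathbb R\bar u(t)$ a.e. form a space of dimension at most one. Indeed, the multipliers then span a space of dimension at most $n_0+2$. So $D\le n_0+1$, and Theorem 3.2 applies.

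Choose $b\in C_c^\infty(\omega)$ and a set $E$ of positive measure on which $|\langle\bar u,b\rangle|\ge\|\bar u\|_\omega$. Then $\|q\|_\omega\le|\langle q,b\rangle|$ on $E$. Apply Lemma 4.1 with $\varepsilon=1$ and $\omega'\supset\operatorname{supp}b$. If $\langle q(\tau),b\rangle=0$, then (21) and (22) give

$$\|q\|_*\le8e^{K_0}TC_b\|q\|_*.$$

For small $T$ this forces $\|q\|_*=0$. By (19) and backward uniqueness, $q=0$. The functional $q\mapsto\langle q(\tau),b\rangle$ is thus injective on our space, which proves the claim.

*Example 4.2 (The adjoint state may be unbounded):* Take $\omega=\Omega=(0,\pi)$, $\Phi=0$, the unit ball as $U$, the cost $\frac12\int_I\|u\|^2dt$, and no state constraint. With $(s_n)$ the orthonormal sine basis, let

$$q(t)=c\sum_{n\ge1}e^{-n^2(1-t)}s_n,$$

where $c>0$ is so small that $\|q\|<1$ on $[0,1/2]$. The series converges in $L^2(I,Y)$, and $\|q(t)\|\to\infty$ as $t\to1$.

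Let $\bar u(t)$ be the projection of $-q(t)$ onto $U$, and let $\theta_1$ be the state it reaches. Any control $u$ reaching $\theta_1$ satisfies $\int_I\langle q,u-\bar u\rangle dt=0$, as one checks mode by mode. Since $\bar u(t)$ minimizes $\frac12\|u\|^2+\langle q(t),u\rangle$ on $U$, the control $\bar u$ is optimal.

For any multiplier, (11) forces the adjoint state to equal $\lambda_0q$ on $[0,1/2]$, and hence on $[0,1)$. So no nonzero multiplier has a bounded adjoint state.

*Example 4.3 (The index bound is attained):* Let $n\in\{1,2,4,8\}$, and identify $\mathbb R^n$ with a normed division algebra. The Hopf map

$$H(x_1,x_2)=(|x_1|^2-|x_2|^2,\,2x_1x_2)\in\mathbb R^{n+1}$$

satisfies $|H(x)|=|x|^2$. The form $\langle a,H(\cdot)\rangle$ has eigenvalues $\pm|a|$, each of multiplicity $n$.

Choose unit vectors $a_0,\dots,a_k$ with $\max_i\langle a_i,\cdot\rangle\ge\frac23|\cdot|$, and put $g_i(x)=\langle a_i,H(x)\rangle-\frac12|x|^2$. Consider $\dot x=u$ in $\mathbb R^{2n}$, with $|u|\le1$, $x_0=0$ and $Y=\{0\}$. Since $\max_ig_i(x)\ge|x|^2/6$, the zero trajectory is optimal.

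Take $V=L^\infty(I,\mathbb R^{2n})$, $y_v(t)=\int_0^tv$ and $\beta_v=0$. The forms $\mathcal Q_\mu$ are

$$\langle a,H(y_v(1))\rangle-\tfrac12|y_v(1)|^2,\qquad a\in\operatorname{co}\{a_0,\dots,a_k\}.$$

Thus $D=n+1$, and every one of them has index at least $n=D-1$.

## V. APPENDIX

The first result adapts [8, Proposition 5.1]. Its proof includes the classical relaxation argument, see [7].

*Proposition 5.1:* Assume (H), and let $\beta\in\mathscr B_\tau(y)$. For small $h>0$ there are solutions $x_h$ of (1), with controls equal to $\bar u$ on $(\tau,1]$, such that

$$\|x_h-\bar x-hy-h^2z_\beta\|_\infty=o(h^2).$$

*Proof:* Put $\hat x=\bar x+hy+h^2z_\beta$ and $\hat f=\bar f+h\pi+h^2(f_x[\cdot]z_\beta+\beta)$. Let $\gamma_h(t)=\operatorname{dist}(\hat f(t),F_\tau(t,\hat x(t)))$. By (8), $\gamma_h/h^2\to0$ a.e. By (7) and (H)(ii),

$$\gamma_h\le h^2\big(\ell+\|\beta\|+2L\|z_\beta\|_\infty\big).$$

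Hence $\int_I\gamma_h=o(h^2)$.

Fix $h$. Let $(u_n)$ be dense in $U$, and set $f_n=f(\cdot,\hat x(\cdot),u_n)$. For $t\le\tau$, the rational convex combinations of the $f_n(t)$ are dense in $F_\tau(t,\hat x(t))$ and bounded by $L(t)$. So there are finitely many simple functions $\alpha_n\ge0$, with sum $1$, such that

$$\int_0^\tau\Big\|\hat f-\sum_n\alpha_nf_n\Big\|dt\le\int_0^\tau\gamma_h\,dt+h^3.$$

Approximate the $f_n$ that occur by simple functions, with total $L^1$ error at most $h^3$. Partition $[0,\tau]$ into finitely many measurable sets of small diameter on which these simple functions and the $\alpha_n$ are constant. Split each set in the proportions $\alpha_n$, and put $u=u_n$ on the $n$-th part. Put $u=\bar u$ after $\tau$.

By strong continuity of $S$, for a fine enough partition the supremum in (5) is $O(\int_I\gamma_h+h^3)$. The claim follows. ∎

The second result is algebraic. Its case $D=1$ is Yuan's lemma [20], and it is close to the topological theory of quadratic inequalities in [1] and to the index estimates in [3], [4]. We give a direct proof.

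*Proposition 5.2:* Let $\mathcal C$ be a compact convex set, of finite affine dimension $D$, of quadratic forms on a real vector space $V$. Suppose that $\max_{Q\in\mathcal C}Q(v)\ge0$ for all $v$. Then for every $v_0\in V$ some $Q\in\mathcal C$ satisfies $Q(v_0)\ge0$ and $\operatorname{ind}Q\le\max(D-1,0)$.

*Proof:* For each finite dimensional subspace containing $v_0$, the forms satisfying the conclusion on that subspace make up a closed subset of $\mathcal C$. By the finite intersection property, we may assume that $V$ is Euclidean. The case $D=0$ is trivial.

Let $D\ge1$, and identify the affine hull of $\mathcal C$ with $\mathbb R^D$, measuring distances in the operator norm. Suppose that $\operatorname{ind}Q\ge D$ whenever $Q\in\mathcal C$ and $Q(v_0)\ge0$. By compactness there is $\delta>0$ such that

$$\operatorname{dist}(Q,\mathcal C)\le\delta,\ \ Q(v_0)\ge-(D+3)\delta|v_0|^2\ \Longrightarrow\ \operatorname{ind}\big(Q+(D+2)\delta|\cdot|^2\big)\ge D. \tag{26}$$

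A partition of unity on the projective space of $V$ gives a continuous even map $s:V\setminus\{0\}\to\mathcal C$ with $s(v)(v)>-\delta|v|^2$.

Take a cubical grid in $\mathbb R^D$ with cubes of diameter less than $\delta$. Let $\mathcal K$ be the union of the closed cubes meeting $\mathcal C$, so that $\mathcal C\subset\operatorname{int}\mathcal K$. For a face $\Gamma$ of dimension $j\le D$ and centre $Q_\Gamma$, set

$$N_\Gamma=\{v:Q_\Gamma(v)+(D+2-j)\delta|v|^2<0\}.$$

If $\Gamma'$ is a face of $\Gamma$, then $N_{\Gamma'}\subset N_\Gamma$. Also $Q(v)<-\delta|v|^2$ for $Q\in\Gamma$ and $v\in N_\Gamma$, so

$$s(v)\notin\Gamma\qquad(v\in N_\Gamma). \tag{27}$$

We construct a continuous map $\sigma$ on the $(D-1)$-skeleton of $\mathcal K$ with $\sigma(\Gamma)\subset N_\Gamma$. Put $\sigma=v_0$ on the faces where $Q(v_0)<-(D+2)\delta|v_0|^2$ throughout. For any other face, (26) shows that $N_\Gamma$ deformation retracts onto the unit sphere of a subspace of dimension at least $D$. Hence $\sigma$ extends over these faces by induction on their dimension, up to dimension $D-1$.

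Extend $s\circ\sigma$ to a continuous map $\bar s:\mathcal K\to\mathcal C$, and put $W(Q)=Q-\bar s(Q)$. By (27), $W$ has no zero on the skeleton. Since $\mathcal C$ is convex and lies in $\operatorname{int}\mathcal K$,

$$\deg(W,\operatorname{int}\mathcal K,0)=1.$$

Now let $\Gamma$ be a cube. By (27), $W|_{\partial\Gamma}$ is homotopic, through nonvanishing maps, to the composition of $\sigma:\partial\Gamma\to N_\Gamma$ with the even map $v\mapsto Q_\Gamma-s(v)$. The degree of this composition is zero if $\sigma$ is constant, or if $N_\Gamma$ retracts onto a sphere of dimension greater than $D-1$. In the remaining case it is even, because an even map $\mathbb S^{D-1}\to\mathbb R^D\setminus\{0\}$ has even degree. For $D=1$ such a map is constant and the degree is zero.

Summing over the cubes, we find that $\deg(W,\operatorname{int}\mathcal K,0)$ is even, a contradiction. ∎
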